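# Trainability and generalization of quantum versus classical annealing in wide deep binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transverse field favors wide minima, and wide minima are believed to generalize well. We prove a version of both statements for fully connected sign networks in which every binary weight is annealed. We work in the overparameterized regime, where the width $n$ exceeds a fixed power of the number of examples and of the inverse final field. For every data set and every convex Lipschitz loss, the energy gap is at least a constant times the field along the whole annealing path. At large depth the ground state implements a classical kernel machine, whose explicit kernel differs from that of the thermal measure. This gives an exponential separation in sample complexity. Take a large depth $L$, a width between $e^{300L}$ and $e^{L^2}$, and linearly separable data of dimension at most $e^L$, with a constant margin and no heavy atoms. Quantum annealing then fits the data and reaches any fixed test error from $O(\log L\,\log\log L)$ examples, in time polynomial in $n$. A network drawn from the classical Gibbs measure of the same energy, at any temperature including zero, predicts at chance level with up to $e^{2L/5}$ examples.

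## I. Introduction

Quantum annealing (QA) searches for low-energy configurations by slowly lowering a transverse field [1]. Simulated annealing (SA) lowers a temperature instead. Baldassi and Zecchina [2] argued that the difference matters in learning. A quantum state reduces its kinetic energy by spreading, so QA should be drawn to the rare dense regions of solutions [3] that the thermal measure ignores. Their evidence was a replica calculation for the binary perceptron in the static approximation, together with simulations of networks with one and two layers. They expected the picture to hold for deeper networks. In line with the flat-minima hypothesis [4], they also expected the selected solutions to be good predictors.

Later studies of QA for such networks have been mostly numerical [5, 6]. Gap bounds and speedups have been proved for other kinds of energy function: convex functions with a spike [7], Lee–Yang Hamiltonians [8], and specially constructed oracle problems [9]. We know of no theorem that says whether QA trains a multilayer network, or which function it learns. For classical methods such questions were first answered at large width. There the Gibbs measure is described by a Gaussian process [10], and gradient descent on differentiable networks by the neural tangent kernel [11].

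Here we give the corresponding theory for QA, at finite width, for networks with binary weights and sign activations.

1. At large depth, the ground-state energy is the optimal value of a classical kernel problem. For convex losses, the minimizer also gives the predictions (Theorem 1).
2. For convex Lipschitz losses, the gap stays open along the annealing path on every data set, at small or large depth (Theorem 2).
3. At large depth, every state of small kinetic energy generalizes (Theorem 3).
4. In sufficiently wide deep networks, QA learns from exponentially fewer examples than thermal sampling (Theorem 4).

The last separation persists when the thermal annealer is given enough time to equilibrate. It bears on the question of whether a typical zero-error network generalizes. This is known to happen for narrow teachers [12], and to fail in wide matrix factorization [13]. Poor generalization of random deep networks in their chaotic phase has also been observed [14]. We quantify it for our model, and show that quantum fluctuations remove it with no change to the architecture or the loss.

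The proofs, given in the appendices, rest on one estimate. The Suzuki–Trotter partition function of the network agrees, with vanishing *relative* error, with that of a system of coupled oscillators.

## II. Energy functions

The network has inputs $x\in\{\pm1\}^d$ and $L\ge1$ hidden layers of width $n$:
$$
z^0=x,\qquad z^l_i=\operatorname{sgn}\Big(\sum_j w^l_{ij}z^{l-1}_j\Big),\qquad f_\sigma(x)=\frac1{\sqrt n}\sum_{i=1}^n a_iz^L_i .
$$
The vector $\sigma\in\{\pm1\}^N$ collects all the weights $w^l_{ij}$ and $a_i$. The predicted label is $\operatorname{sgn}f_\sigma(x)$. We take $d$ and $n$ odd, so there are no ties. We assume $d,L\le n$, so that $N\le2n^3$. Throughout, $n$ exceeds an absolute constant, and $C$ denotes an absolute constant that may change from line to line.

Given examples $(x_\mu,y_\mu)$, $\mu=1,\dots,M$, with $y_\mu=\pm1$, the classical energy is
$$
E(\sigma)=\sum_\mu \ell\big(y_\mu f_\sigma(x_\mu)\big).
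$$
The two losses used in [2] are the error count $\ell(z)=1_{z<0}$ and the perceptron loss $\ell(z)=(-z)_+$. Even when $\ell$ is convex, $E$ is a highly non-convex function of the weights.

Let $X_j$ flip weight $j$, and define the kinetic energy $K=\frac12\sum_j(1-X_j)$. For the uniform superposition over a set, $2\langle K\rangle$ is the mean number of single flips that leave the set. A small kinetic energy therefore describes a wide region. With $\lambda=1/(2\Gamma)$, the transverse-field Hamiltonian is
$$
E-\Gamma\sum_jX_j=2\Gamma\,(K+\lambda E)-\Gamma N .
$$

It is convenient to allow a different potential for each input:
$$
H=K+V,\qquad V(\sigma)=\sum_{\mu=1}^MV_\mu\big(f_\sigma(x_\mu)\big).
$$
We call $V$ **admissible** if $M\le n$ and there are numbers $\Lambda_\mu>0$ such that each $V_\mu\ge0$ is $\Lambda_\mu$-Lipschitz, $V_\mu(0)\le\Lambda_\mu$, and
$$
1\le\Lambda:=\sum_\mu\Lambda_\mu\le n^{1/200}.
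$$
We call $V$ convex if every $V_\mu$ is convex. The inputs are arbitrary and may repeat. For $V=\lambda E$ with the perceptron loss, $\Lambda=\lambda M$. The ground-state energy of $H$ is denoted by $e_0$.

**The QA protocol** starts in the uniform superposition, evolves under $K+(t/\tau)V$ for $0\le t\le\tau$, and measures $\sigma$. For $V=\lambda E$ this is, up to a change of time, a monotone decrease of the field from $\infty$ to $1/(2\lambda)$. Rescaling so that the coefficients of $K$ and $E$ never exceed one multiplies the duration by at most $1+\lambda$.

## III. Connection with kernel machines

Consider two uniformly random networks whose corresponding weights have correlation $r\in[0,1]$. At large width, the correlation of their outputs follows a recursion familiar from the study of signal propagation [15]. Let $\Phi(q)=\frac2\pi\arcsin q$. Let $m_S$ be the squared Fourier coefficient of the majority function on $d$ bits at the set $S$, and write $x_S=\prod_{j\in S}x_j$. Define
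$$
c_1(x,x';r)=\sum_S m_S\,r^{|S|+1}x_Sx'_S,\qquad c_{l+1}=r\,\Phi(c_l).
$$
The Taylor coefficients of $\Phi$ are nonnegative and sum to one. By the Schur product theorem,
$$
c_L(x,x';r)=\sum_{p\ge1}\kappa_p(x,x')\,r^p ,
$$
where each $\kappa_p$ is a positive semidefinite kernel with constant diagonal, and $\sum_p\kappa_p(x,x)=1$.

The kernel $\kappa_p$ describes the part of the output that has degree $p$ in the weights. The uniform measure has output kernel $\sum_p\kappa_p$. Under $K$, exciting a component of degree $p$ costs energy $p$, and the relevant kernel turns out to be
$$
G=\sum_{p\ge1}\frac{\kappa_p}{p}=\int_0^1c_L(\cdot,\cdot\,;r)\,\frac{dr}r,\qquad g:=G(x,x)\le1 .
$$
Let $\|F\|_G$ be the reproducing-kernel norm of $F:\{\pm1\}^d\to\mathbb R$. In particular, $|F(x)|\le\sqrt g\,\|F\|_G$.

For a function $W$ on $\mathbb R$, write $\widetilde W(z)=\mathbb E\,W(z+\zeta)$, where $\zeta$ is a standard Gaussian. Put
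$$
\mathcal E=\min_F\Big\{\frac14\|F\|_G^2+\sum_\mu\widetilde V_\mu\big(F(x_\mu)\big)\Big\},
\qquad
\omega=\Big(\frac2\pi\Big)^{L/2}\sqrt{\log n}+n^{-1/300}.
\tag{1}
$$

**Theorem 1 (the ground state).**

(a) For every admissible $V$,
$$
\mathcal E-C\Lambda\omega\le e_0\le\mathcal E+C\Lambda n^{-1/300}.
$$

(b) Suppose also that $V$ is convex, $M<n$ and $2\Lambda\le n^{1/200}$. Let $F^\star$ be the minimizer in (1). For every input $x$ and every 1-Lipschitz $W:\mathbb R\to[0,1]$, the ground state satisfies
$$
\big|\langle W(f(x))\rangle-\widetilde W(F^\star(x))\big|\le C(1+\Lambda g)\sqrt\omega .
$$

When this error is small, the measured network outputs approximately $F^\star(x)$ plus unit Gaussian noise. This holds on training and test inputs alike.

The factor $1/p$ has a large effect. For $x\ne\pm x'$, the thermal kernel is at most $(2/\pi)^L\log(2d)$ in absolute value, while its diagonal is one. Fitting one example then says almost nothing about another. Nearly all of this diagonal comes from very large $p$, that is, from components that are extremely sensitive to the weights. These are suppressed in $G$. In Appendix A we show that, for every unit vector $u\in\mathbb R^d$,
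$$
\frac{(2/\pi)^L}{L+1}\le g\le C\Big(\frac2\pi\Big)^L\frac{\log(L+1)}L,
\qquad
g\,\Big\|\frac{u\cdot x}{\sqrt d}\Big\|_G^2\le C\log(L+1).
\tag{2}
$$
After normalizing the diagonal to one, a linear rule thus has squared norm $O(\log L)$ for the quantum kernel.

## IV. Annealing path and generalization: rigorous results

The first result of this section excludes any closing of the gap along the path.

**Theorem 2 (the gap).** Let $V$ be admissible and convex. For every $s\in[0,1]$, the operator $K+sV$ has a unique ground state and a gap of at least $1/2000$. The QA protocol ends within distance $C\Lambda^3/\tau$ of the ground state of $K+V$, up to a phase.

In the units of [2], the gap is at least $\Gamma/1000$. The bound on the annealing time does not grow with the number of weights. The proof also shows that the state $e^{-TH}/\operatorname{Tr}e^{-TH}$ has ground-state weight $1-o(1)$ once $T\ge10\log n$. One time slice of the equilibrated path integral therefore has asymptotically the same law as the output of slow real-time QA.

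**Corollary (arbitrary data).** Suppose $x_\mu\ne\pm x_\nu$ for $\mu\ne\nu$, let the labels be arbitrary, and take $\ell(z)=(1-z)_+$. Let $0<\varepsilon<1$. There are $\lambda$, $\tau$ and $n_0$, bounded by a fixed polynomial in $M$, $d$, $2^L$ and $1/\varepsilon$, such that for $n\ge n_0$, QA returns a network with no training errors with probability at least $1-\varepsilon$.

Now let the training set $\mathcal S$ consist of $M$ independent draws from a distribution $\mathcal D$. For a state $\psi$, let $\operatorname{err}_{\mathcal S}(\psi)$ and $\operatorname{err}_{\mathcal D}(\psi)$ be the mean training and test error rates of the measured network.

**Theorem 3 (wide states generalize).** For every $\mathcal D$, every $M\le n/2$ and every $1\le t\le n^{1/400}$,
$$
\mathbb E_{\mathcal S}\sup_{\|\psi\|=1}\Big[\operatorname{err}_{\mathcal D}(\psi)-\operatorname{err}_{\mathcal S}(\psi)-\frac{\langle\psi,K\psi\rangle}t\Big]\le\frac{4tg}M+C\sqrt\omega .
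$$

When the optimal $t$ is in the allowed range, the generalization gap is of order $\sqrt{g\langle K\rangle/M}+\sqrt\omega$. A PAC-Bayes bound [16], combined with the logarithmic Sobolev inequality, gives only $\sqrt{\langle K\rangle/M}$. The additional factor $g$ is exponentially small in the depth.

We can now compare the two kinds of annealing.

**Theorem 4 (separation).** Let $L$ exceed an absolute constant, and let $e^{300L}\le n\le e^{L^2}$ and $d\le e^L$. Suppose that $yF_0(x)\ge1$ almost surely under $\mathcal D$, for some $F_0$ with $R^2:=g\|F_0\|_G^2<\infty$.

(a) *Quantum annealing.* Let $2\le M\le e^{L/100}$. Run QA on the perceptron loss with $\lambda=M^3/g$ and $\tau=e^{2L}$. Then the probability of making any training error and the expected test error are both at most
$$
CR\sqrt{\frac{\log M}M}+Ce^{-L/50}.
$$

(b) *Thermal annealing.* Suppose that no input has probability greater than $e^{-2L}$, and let $M\le e^{2L/5}$. For almost every training set, each of the following has expected test error at least $\frac12-Ce^{-L/100}$.

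1. A sample from the Gibbs measure at any $\beta\in[0,\infty]$, for any loss $\ell\ge0$ that vanishes on positive arguments.
2. SA on either loss of [2], from a uniform start, for any number of steps, with any nondecreasing schedule satisfying $\beta M\le e^{0.41L}$. Each step may be any Markov kernel that preserves the current Gibbs measure.
3. Metropolis SA on the error count, from a uniform start, with symmetric proposals and any nondecreasing schedule, for at most $\exp(\frac12e^{L/100})$ steps.

If $y\,u\cdot x/\sqrt d\ge\gamma$ for a unit vector $u$, then (2) gives $R^2\le C\gamma^{-2}\log L$. Here are two distributions that satisfy all the hypotheses.

- Let $12L\le d\le e^L$, let $x$ be uniform on $\{|\sum_jx_j|\ge d/2\}$, and let $y=\operatorname{sgn}\sum_jx_j$. The support has at least $2^{3L}$ points, and $\gamma=1/2$. QA reaches any fixed accuracy from $O(\log L\log\log L)$ examples.
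- Let $3L\le d\le4L$, let $x$ be uniform on the cube, and let a binary perceptron teacher supply the labels. Then $\gamma=1/d$, and a number of examples polynomial in $L$ suffices.

In both cases the thermal methods above are still at chance after $e^{2L/5}$ examples.

## V. Conclusions

In wide networks with a convex loss, the transverse field gives a gapped route to the ground state. In deep ones it also acts as a regularizer, which penalizes each component of the output in proportion to its degree in the weights. In the setting of Theorem 4, a typical solution only memorizes the data, while the solution found by QA generalizes.

The results have several limits.

- The width must be a large power of $\lambda M$. We have not optimized exponents or constants, and the statements are asymptotic.
- The regime $M\propto N$ studied in [2] is not covered.
- The protocol measures at a small positive field, and the gap is proved only for convex losses.
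- The comparison is with thermal annealing. We claim no advantage over all classical algorithms: for a convex loss, (1) is a classical convex program.

It remains open whether path-integral Monte Carlo with local moves equilibrates quickly in this model, and whether the gap survives when $M$ is proportional to $N$.

## Appendix A: Properties of the kernel

We use the following facts about majority [17, Sec. 5.3]. The number $m_S$ depends only on $|S|$, it vanishes for even $|S|$, and $\sum_Sm_S=1$. For odd $j\le d$, the sum $\sum_{|S|=j}m_S$ is at least the coefficient of $q^j$ in $\Phi(q)$. That coefficient equals $2/\pi$ for $j=1$, and is at least $j^{-3/2}/C$ in general.

### 1. Upper bounds

*The map $q\mapsto r\Phi(q)$ contracts the distance $|\operatorname{artanh}q-\operatorname{artanh}q'|$ by the factor $2r/\pi$.* Indeed, for $q=\sin\theta$, the derivative of $\Phi$ in this metric is
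$$
\frac2\pi\,\frac{\cos\theta}{1-4\theta^2/\pi^2}\le\frac2\pi ,
$$
by the product formula for the cosine. The derivative of $q\mapsto rq$ in this metric is $r(1-q^2)/(1-r^2q^2)\le r$.

Since $c_1(x,x;r)\le r^2$, it follows that
$$
c_L(x,x;r)\le(2r/\pi)^{L-1}\operatorname{artanh}(r^2).
$$
Integration gives $g\le(2/\pi)^{L-1}\sum_{j\text{ odd}}[j(L-1+2j)]^{-1}$, which is the upper bound on $g$ in (2). Taking $r=e^{-1/n}$ gives
$$
\bar q:=\sum_{p<n}\kappa_p(x,x)\le e\,c_L(x,x;e^{-1/n})\le C(2/\pi)^L\log n\le C\omega^2 .
\tag{A1}
$$
If $x\ne\pm x'$, then $|x\cdot x'|\le d-2$. The degree-one terms and the contraction then give
$$
|c_1(x,x';1)|\le1-1/d,\qquad |c_L(x,x';1)|\le(2/\pi)^L\log(2d).
\tag{A2}
$$

### 2. Lower bounds

Coefficient by coefficient in $r$, we have $c_{l+1}\succeq(2r/\pi)c_l$. Hence
$$
G(x,x')\succeq(2/\pi)^{L-1}\sum_S\frac{m_S}{L+|S|}\,x_Sx'_S .
$$
For an odd function $F=\sum_S\hat F(S)x_S$, this implies
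$$
\|F\|_G^2\le(\pi/2)^{L-1}\sum_{|S|\text{ odd}}\frac{(L+|S|)\hat F(S)^2}{m_S}.
\tag{A3}
$$
The remaining claims in (2) follow from $m_{\{j\}}\ge2/(\pi d)$. Conversely, $G$ is odd in each argument, so every function of finite norm is odd.

### 3. Finite width

Set $\eta=n^{-1/20}$.

**Lemma 1.** Let the pairs $(\sigma_j,\sigma'_j)$ be independent, with uniform marginals and correlation $r\in[0,1]$. Put $C_l=r\,z^l_\sigma(x)\cdot z^l_{\sigma'}(x')/n$. If $|c_1(x,x';r)|\le1-\eta/4$, then
$$
\mathbb P\big(|C_L-c_L(x,x';r)|>\eta/2\big)\le e^{-\sqrt n}.
$$

*Proof.* Condition on the first $l\ge1$ layers. The two normalized preactivations of a unit in the next layer are sums of $n$ independent centered pairs with entries $\pm n^{-1/2}$. They have unit variances and covariance $C_l$.

Replace the sign function by a bounded smooth function that agrees with it outside $[-h,h]$ and has $j$-th derivative $O(h^{-j})$ for $j\le3$. By binomial anticoncentration, this changes the expected product of the two signs by $O(h+n^{-1/2})$. Replacing the summands one at a time by Gaussians costs $O(n^{-1/2}h^{-3})$. Undoing the smoothing costs $O(h)$. For a Gaussian pair, the expected product of signs is $\Phi(C_l)$. With $h=n^{-1/8}$, the total error is $O(n^{-1/8})$.

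The units of a layer are conditionally independent. By Hoeffding's inequality, outside an event of probability $2Le^{-n^{3/4}/2}\le e^{-\sqrt n}$,
$$
|C_1-c_1|\le\epsilon,\qquad|C_{l+1}-r\Phi(C_l)|\le\epsilon\quad(l<L),\qquad\epsilon=Cn^{-1/8}.
$$
Put $\delta=\eta/4$. Then $6\epsilon/\delta\le\delta/4$ for large $n$. Since $|\Phi(q)|\le|q|$, we have $|c_l|\le1-\delta$ for all $l$.

We show by induction that $\Delta_l:=|\operatorname{artanh}C_l-\operatorname{artanh}c_l|\le6\epsilon/\delta$. On $[-1+\delta/2,1-\delta/2]$ the derivative of $\operatorname{artanh}$ is at most $2/\delta$, which settles $l=1$. If the claim holds at $l$, then $|C_l|\le1-3\delta/4$. Both $r\Phi(C_l)$ and $C_{l+1}$ therefore lie in that interval, and
$$
\Delta_{l+1}\le\tfrac2\pi\Delta_l+2\epsilon/\delta\le6\epsilon/\delta .
$$
Finally, $|C_L-c_L|\le\Delta_L\le\eta/2$. ∎

## Appendix B: Gaussian analysis of the Suzuki–Trotter representation

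### 1. A comparison with small relative error

The next lemma uses Lindeberg replacement and Gaussian interpolation, as in universality proofs for spin glasses [18].

**Lemma 2.** Let $I$ be a finite set. For $i\in I$, let $U_i:\mathbb R\to\mathbb R$ be $b_i$-Lipschitz, with $1\le B:=\sum_ib_i\le n^{1/100}$. Define $\Psi(f)=\exp(-\sum_iU_i(f_i))$.

Let $a_1,\dots,a_n\in\{\pm1\}^I$ be independent centered random vectors, independent of a random array of signs $(z_{ki})$. Put
$$
f_i=n^{-1/2}\sum_ka_{ki}z_{ki},\qquad
\Sigma_{ij}=\frac1n\sum_k\mathbb E[a_{ki}a_{kj}]\,z_{ki}z_{kj}.
$$
Let $f^\circ$ be a centered Gaussian vector whose covariance satisfies $|\Sigma^\circ_{ii}-1|\le\eta$. Call $(i,j)$ bad if $\mathbb P(|\Sigma_{ij}-\Sigma^\circ_{ij}|>\eta)>e^{-\sqrt n}$. If $\sum_{\text{bad}}b_ib_j\le\eta B^2$, then
$$
|\log\mathbb E\Psi(f)-\log\mathbb E\Psi(f^\circ)|\le\tfrac12n^{-1/100}.
$$

*Proof.* Convolve each $U_i$ with a Gaussian of width $h=n^{-1/40}$. This changes $\log\Psi$ by at most $Bh$. Afterwards $|U_i'|\le b_i$, and $|U_i^{(j)}|\le Cb_ih^{1-j}$ for $j=2,3$.

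*Replacement.* Write $\|v\|_j^j=\sum_ib_i|v_i|^j/B$. For all vectors $u,v$ and all $\theta\in[0,1]$,
$$
|\partial_\theta^3\Psi(u+\theta v)|\le C(B/h)^3\,\|v\|_3^3\,e^{B\|v\|_1}\,\Psi(u).
$$
Condition on $z$. Let $v$ be the $k$-th summand of $f$, and let $v'$ be a centered Gaussian vector with the same covariance. Each coordinate has variance $1/n$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\|v\|_3^3e^{B\|v\|_1}\le Cn^{-3/2}$, and likewise for $v'$.

The first two moments agree, so Taylor's formula gives
$$
|\mathbb E\Psi(u+v)-\mathbb E\Psi(u+v')|\le C(B/h)^3n^{-3/2}\,\Psi(u).
$$
Also $\Psi(u)\le2\,\mathbb E\Psi(u+v)$, so this error is relative. Replacing all $n$ summands changes $\log\mathbb E[\Psi(f)\mid z]$ by at most $C(B/h)^3n^{-1/2}$. The result is a Gaussian vector with covariance $\Sigma$.

*Interpolation.* Interpolate the covariance linearly from $\Sigma^\circ$ to $\Sigma$. The derivative of $\log\mathbb E\Psi$ is
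$$
\frac12\sum_{i,j}(\Sigma_{ij}-\Sigma^\circ_{ij})\,\big\langle U_i'U_j'-1_{i=j}U_i''\big\rangle ,
$$
where the brackets denote the average weighted by $\Psi$. Since $\Sigma_{ii}=1$, its absolute value is at most $D+CB\eta/h$, where $D=\sum_{i,j}b_ib_j|\Sigma_{ij}-\Sigma^\circ_{ij}|$.

*Average over $z$.* Each difference $|\Sigma_{ij}-\Sigma^\circ_{ij}|$ is at most 3. The bad pairs therefore contribute at most $3\eta B^2$ to $D$. Jensen's inequality over the other pairs, with weights $b_ib_j/B^2$, gives
$$
\mathbb Ee^{D}\le e^{3\eta B^2}\big(e^{\eta B^2}+e^{3B^2-\sqrt n}\big)\le e^{5\eta B^2}.
$$
Moreover, $\mathbb Ee^{-D}\ge1/\mathbb Ee^D$. The total error is thus at most
$$
C\big(Bh+(B/h)^3n^{-1/2}+B\eta/h+\eta B^2\big)\le Cn^{-3/200}.\qquad∎
$$

### 2. The oscillator model

Fix an admissible $V$. Define the $M\times M$ matrices $A_p=(\kappa_p(x_\mu,x_\nu))$ for $p<n$, and $A_n=\sum_{p\ge n}(\kappa_p(x_\mu,x_\nu))$. Let $\gamma_0$ be the standard Gaussian measure on vectors $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_p\in\mathbb R^M$. On $L^2(\gamma_0)$, set
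$$
K^\circ=\sum_{p=1}^np\,(-\Delta_p+\xi_p\cdot\nabla_p),\qquad
f^\circ=\sum_{p=1}^nA_p^{1/2}\xi_p,\qquad
H^\circ=K^\circ+\sum_\mu V_\mu(f^\circ_\mu).
$$
The quadratic form of $K^\circ$ is $\sum_pp\|\nabla_p\varphi\|^2$. The operator $H^\circ$ has compact resolvent and a positive normalized ground state $\varphi$, with energy $e^\circ$. Testing on the constant function gives $0\le e_0,e^\circ\le2\Lambda$.

Write $Z(T)=\operatorname{Tr}e^{-TH}$, $Z^\circ(T)=\operatorname{Tr}e^{-TH^\circ}$ and $T_0=10\log n$. For $T\ge T_0$,
$$
\operatorname{Tr}e^{-TK}=(1+e^{-T})^N=1+O(n^{-7}),\qquad
\operatorname{Tr}e^{-TK^\circ}=\prod_p(1-e^{-pT})^{-M}=1+O(n^{-7}).
\tag{B1}
$$

**Proposition 3.** If $T\ge T_0$ and $\Lambda T\le n^{1/100}$, then $|\log Z(T)-\log Z^\circ(T)|\le n^{-1/100}$.

*Proof.* Take $J$ equally spaced times $t_1,\dots,t_J$ on a circle of length $T$. The Suzuki–Trotter formula reads
$$
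\frac{Z(T)}{\operatorname{Tr}e^{-TK}}=\lim_{J\to\infty}\mathbb E\exp\Big(-\frac TJ\sum_{j,\mu}V_\mu\big(f_{\sigma(t_j)}(x_\mu)\big)\Big).
$$
Here the $N$ weights form independent periodic Ising chains. Each is centered, and its correlation at circular distance $u\le T/2$ is
$$
r(u)=\frac{e^{-u}+e^{-(T-u)}}{1+e^{-T}}=e^{-u}+O(n^{-5}).
$$
The Feynman–Kac formula [19] gives the same expression for $Z^\circ(T)/\operatorname{Tr}e^{-TK^\circ}$, with the network outputs replaced by a continuous centered Gaussian process. Its covariance is
$$
\Sigma^\circ(u)=\sum_{p\le n}A_p\,\frac{e^{-pu}+e^{-p(T-u)}}{1-e^{-pT}} .
$$

We apply Lemma 2 with indices $(\mu,j)$ and $B=\Lambda T$. The vectors $a_k$ are the chains of the output weights, and $z$ holds the last hidden layer. The diagonal entries of $\Sigma^\circ(0)$ are $1+O(n^{-5})$.

Let $u\ge\eta$. Then $e^{-u}$ and $r(u)$ both lie in $[0,1-\eta/4]$. On this interval, $|\partial_rc_L|\le\max_ppr^{p-1}\le4/\eta$. Consequently
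$$
\big|\Sigma^\circ_{\mu\nu}(u)-c_L(x_\mu,x_\nu;r(u))\big|\le C\big(n^{-5}/\eta+e^{-n\eta}\big)\le\eta/2 .
$$
Since $|c_1|\le r(u)$, Lemma 1 shows that such pairs are not bad. The other pairs have relative weight at most $2\eta/T+1/J$, which is at most $\eta$ for large $J$. Let $J\to\infty$ and use (B1). ∎

## Appendix C: Ground-state energy and predictions

### 1. Reduction to the oscillators

Since $V\ge0$, (B1) gives $Z(T_0)\le2$. Hence, for $T\ge T_0$,
$$
e^{-Te_0}\le Z(T)\le2e^{-(T-T_0)e_0}.
$$
The same holds for $Z^\circ$ and $e^\circ$. Proposition 3 at $T=n^{1/200}$ now yields
$$
|e_0-e^\circ|\le C\Lambda T_0/T\le C\Lambda n^{-1/300}.
$$
To prove Theorem 1(a), it remains to show that $\mathcal E-C\Lambda\omega\le e^\circ\le\mathcal E$. Write $\mathsf G=(G(x_\mu,x_\nu))$, and note that
$$
\mathsf G_<:=\sum_{p<n}A_p/p\ \preceq\ \mathsf G\ \preceq\ \mathsf G^\circ:=\sum_{p\le n}A_p/p .
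$$

### 2. Upper bound

Let $F$ have finite norm. Since $\mathsf G\preceq\mathsf G^\circ$, there is $b\in\mathbb R^M$ with $(\mathsf G^\circ b)_\mu=F(x_\mu)$ and $b^\top\mathsf G^\circ b\le\|F\|_G^2$. Put $m_p=A_p^{1/2}b/p$, and use the trial state $\exp(m\cdot\xi/2-|m|^2/4)$.

Its kinetic energy is $\frac14\sum_pp|m_p|^2=\frac14b^\top\mathsf G^\circ b$. In this state, $f^\circ_\mu$ is Gaussian with mean $F(x_\mu)$ and variance one. Thus $e^\circ\le\mathcal E$.

### 3. Lower bound

Split $f^\circ=u+v$, where $v=A_n^{1/2}\xi_n$. Under $\gamma_0$, the variances of $u_\mu$ and $v_\mu$ are $\bar q$ and $1-\bar q$. Brackets now denote expectations in the ground state $\varphi$.

*The fast modes smooth the potential.* Let $\varphi_0$ be the Gaussian average of $\varphi$ over $\xi_n$. By the Gaussian Poincaré inequality,
$$
\|\varphi-\varphi_0\|^2\le\|\nabla_n\varphi\|^2\le2\Lambda/n .
$$
Gaussian integration by parts gives $\|v_\mu\varphi\|^2\le2+4\|\nabla_n\varphi\|^2\le C$.

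Let $D_\mu$ be $V_\mu(u_\mu+v_\mu)$ minus its Gaussian average over $\xi_n$. Then $|D_\mu|\le\Lambda_\mu(1+|v_\mu|)$ and $\int D_\mu\varphi_0^2\,d\gamma_0=0$. Therefore
$$
|\langle D_\mu\rangle|=\Big|\int D_\mu(\varphi-\varphi_0)(\varphi+\varphi_0)\,d\gamma_0\Big|\le C\Lambda_\mu\sqrt{\Lambda/n}.
$$
The average over $\xi_n$ differs from $\widetilde V_\mu(u_\mu)$ by at most $\Lambda_\mu\bar q$. By (A1) and $\bar q\le1$,
$$
\langle V_\mu(f^\circ_\mu)\rangle\ge\langle\widetilde V_\mu(u_\mu)\rangle-C\Lambda_\mu\omega .
\tag{C1}
$$

*The slow modes pay the kernel norm.* Let $\Theta$ be diagonal with entries $\theta_\mu=\omega/\Lambda_\mu$. Put $P=(\mathsf G+\Theta)^{-1}$ and $Y_p=A_p^{1/2}Pu$. Expand the inequality
$$
0\le\sum_{p<n}p\,\Big\|\nabla_p\varphi-\frac{Y_p}{2p}\varphi\Big\|^2,
$$
and use $\int\varphi\,\nabla_p\varphi\cdot Y_p\,d\gamma_0=\frac12\langle\xi_p\cdot Y_p-\operatorname{div}_pY_p\rangle$. This gives
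$$
\langle K^\circ\rangle\ge\tfrac12\langle u^\top Pu\rangle-\tfrac14\langle u^\top P\mathsf G_<Pu\rangle-\tfrac12\operatorname{Tr}\Big(P\sum_{p<n}A_p\Big).
$$
We have $P\mathsf G_<P\preceq P$ and $P\preceq\Theta^{-1}$. The trace is thus at most $\sum_\mu\bar q/\theta_\mu\le C\Lambda\omega$, and
$$
\langle K^\circ\rangle\ge\tfrac14\langle u^\top Pu\rangle-C\Lambda\omega .
\tag{C2}
$$

For fixed $u$, define $F=\sum_\mu(Pu)_\mu G(\cdot,x_\mu)$ and $\delta=\Theta Pu$. Then
$$
u_\mu=F(x_\mu)+\delta_\mu,\qquad u^\top Pu=\|F\|_G^2+\sum_\mu\delta_\mu^2/\theta_\mu .
$$
Using $\Lambda_\mu|\delta_\mu|\le\delta_\mu^2/(4\theta_\mu)+\theta_\mu\Lambda_\mu^2$, we obtain
$$
\tfrac14u^\top Pu+\sum_\mu\widetilde V_\mu(u_\mu)\ge\mathcal E-\Lambda\omega .
$$
Together with (C1) and (C2), this proves Theorem 1(a).

### 4. Predictions

We may assume $\omega\le1$. Add the term $sW(f(x))$ to $V$, with $s=\Lambda\sqrt\omega$. The new potential is admissible, with $\Lambda$ at most doubled.

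By convexity, the original functional in (1) is at least $\mathcal E+\frac14\|F-F^\star\|_G^2$. The added term is at least $s\widetilde W(F^\star(x))-s\sqrt g\,\|F-F^\star\|_G$. The new minimum is therefore at least $\mathcal E+s\widetilde W(F^\star(x))-s^2g$.

Use the ground state of $H$ as a trial state for the new Hamiltonian, and apply part (a) to both Hamiltonians:
$$
s\langle W(f(x))\rangle\ge s\widetilde W(F^\star(x))-s^2g-C\Lambda\omega .
$$
Divide by $s$, and repeat with $1-W$. This proves Theorem 1(b). ∎

We record one consequence. Let $Q(z)=\mathbb P(z+\zeta<0)$. Bound the error indicator by a ramp of width $h$, apply (b) to $h$ times the ramp, and optimize over $h$. In the ground state, for either label $y$,
$$
\mathbb P\big(yf(x)<0\big)\le Q\big(yF^\star(x)\big)+C(1+\Lambda g)^{1/2}\omega^{1/4}.
\tag{C3}
$$

## Appendix D: Energy gap and real-time annealing

### 1. The gap

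The potential $sV$ is admissible and convex, with the same $\Lambda$. It suffices to treat $s=1$.

We first bound the spectrum of the oscillator model, following Brascamp and Lieb [20] and Milman [21]. The Mehler semigroup $e^{-tK^\circ}$ preserves log-concavity, by Prékopa's theorem. So does multiplication by $\exp(-t\sum_\mu V_\mu(f^\circ_\mu))$. The Trotter formula and the limit $t\to\infty$ of $e^{-t(H^\circ-e^\circ)}1$ show that $\varphi$ is log-concave.

Caffarelli's theorem [22] states that a probability measure with a log-concave density relative to $\gamma_0$ is the image of $\gamma_0$ under a 1-Lipschitz map. Let $\mathcal T$ be such a map for $\nu=\varphi^2\gamma_0$. The ground-state transformation gives
$$
\langle\chi\varphi,(H^\circ-e^\circ)\chi\varphi\rangle=\int\sum_pp\,|\nabla_p\chi|^2d\nu\ge\int|\nabla(\chi\circ\mathcal T)|^2d\gamma_0 ,
$$
while $\|\chi\varphi\|=\|\chi\circ\mathcal T\|$. By the min–max principle, the ordered eigenvalues of $H^\circ-e^\circ$ dominate those of the Ornstein–Uhlenbeck operator in $nM$ dimensions. Hence, for $T\ge T_0$,
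$$
1\le e^{Te^\circ}Z^\circ(T)\le(1-e^{-T})^{-nM}=1+O(n^{-8}).
$$

Now let $e_0\le e_1\le\dots$ be the eigenvalues of $H$, with multiplicity. Put $\pi_j=e^{-T_0e_j}/Z(T_0)$. Proposition 3 applies at $T_0$ and at $2T_0$, so
$$
\pi_0\ge\sum_j\pi_j^2=\frac{Z(2T_0)}{Z(T_0)^2}\ge1-4n^{-1/100}.
$$
It follows that $e^{-T_0(e_1-e_0)}=\pi_1/\pi_0\le n^{-1/200}$. That is, $e_1-e_0\ge1/2000$.

### 2. The annealing time

We use the usual integration by parts [23], with relative bounds in place of $\|V\|$.

Under the uniform measure, $f(x)$ is a normalized sum of independent signs, so $\mathbb Ee^{f(x)^2/4}\le\sqrt2$. Gross's inequality [24] states that $\operatorname{Ent}(|\psi|^2)\le2\langle\psi,K\psi\rangle$. The variational formula for entropy then gives $f(x)^2\le C(1+K)$ as quadratic forms. With $H_s=K+sV$, we obtain
$$
V^2\le C\Lambda^2(1+H_s).
$$
Let $\psi_s$ be the positive normalized ground state of $H_s$, with energy $e(s)\le2\Lambda$ and projector $\Pi_s$. Let $\mathcal R_s$ be the inverse of $H_s-e(s)$ on $\psi_s^\perp$, extended by zero. The gap and the last inequality give
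$$
\|\mathcal R_s\|\le C,\qquad\|V\psi_s\|+\|V\mathcal R_s\|\le C\Lambda^{3/2}.
$$
First-order perturbation theory gives $e'=\langle\psi,V\psi\rangle$ and
$$
\psi'=-\mathcal RV\psi,\qquad
\mathcal R'=-\mathcal R(V-e')\mathcal R+\mathcal R^2V\Pi+\Pi V\mathcal R^2 .
$$
Thus $\chi=\mathcal R\psi'=-\mathcal R^2V\psi$ satisfies $\|\chi\|+\|\chi'\|\le C\Lambda^3$.

Let $U_s$ solve $iU'=\tau(H_s-e(s))U$ with $U_0=1$. Since $\psi'=(H_s-e(s))\chi$,
$$
(U^\dagger\psi)'=U^\dagger\psi'=\frac1{i\tau}\big[(U^\dagger\chi)'-U^\dagger\chi'\big].
$$
Integration gives $\|U_1\psi_0-\psi_1\|\le C\Lambda^3/\tau$. This proves Theorem 2. ∎

### 3. Arbitrary data

Take $F_0=\sum_\mu y_\mu(1_{x_\mu}-1_{-x_\mu})$. It is odd, and $\sum_S\hat F_0(S)^2=2M2^{-d}$. For odd $|S|$ we have $m_S\ge2^{-d}d^{-3/2}/C$. By (A3),
$$
\|F_0\|_G^2\le B_0:=C(\pi/2)^L(L+d)d^{3/2}M .
$$
Insert $F=(1+m)F_0$ in (1), with $m=\sqrt{2\log(4M/\varepsilon)}$, and use $\mathbb E(-m-\zeta)_+\le e^{-m^2/2}$. Any training error forces $E\ge1$. By the upper bound in Theorem 1(a), the ground state satisfies
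$$
\mathbb P(\text{some error})\le\frac{e_0}\lambda\le\frac{(1+m)^2B_0}{4\lambda}+\frac\varepsilon4+CMn^{-1/300}.
$$
Choose $\lambda=(1+m)^2B_0/\varepsilon$, $\tau=C(\lambda M)^3/\varepsilon$ and $n_0=(C\lambda M)^{300}$. Theorem 2 completes the proof of the Corollary. ∎

## Appendix E: Generalization of the quantum annealer

### 1. Proof of Theorem 3

Assume $\omega\le1$ and put $h=\sqrt\omega$. Choose $1/h$-Lipschitz functions with $0\le W^-\le1_{z<0}\le W^+\le1$ that agree with the indicator outside $[-h,h]$. Then $|\widetilde W^\pm-Q|\le h$.

Let $\mathcal S'=\{(x'_\mu,y'_\mu)\}$ be an independent copy of $\mathcal S$, and set
$$
V=\frac tM\sum_\mu\Big[W^-\big(y_\mu f(x_\mu)\big)+1-W^+\big(y'_\mu f(x'_\mu)\big)\Big].
$$
This is an admissible potential on $2M$ inputs, with $\Lambda=2t/h\le2n^{1/240}$. Every state satisfies
$$
\langle K\rangle+t\,(1+\operatorname{err}_{\mathcal S}-\operatorname{err}_{\mathcal S'})\ge e_0 .
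$$
By Theorem 1(a), the quantity $\operatorname{err}_{\mathcal S'}-\operatorname{err}_{\mathcal S}-\langle K\rangle/t$ is therefore at most
$$
C\sqrt\omega+\sup_F\Big\{\frac1M\sum_\mu\big[Q(y'_\mu F(x'_\mu))-Q(y_\mu F(x_\mu))\big]-\frac{\|F\|_G^2}{4t}\Big\}.
$$

We symmetrize with independent uniform signs $\epsilon_\mu$, and use the contraction inequality in the following form [25]. For 1-Lipschitz functions $\phi_\mu$ and any functional $A$,
$$
\mathbb E\sup_F\Big[A(F)+\sum_\mu\epsilon_\mu\phi_\mu(F(x_\mu))\Big]\le\mathbb E\sup_F\Big[A(F)+\sum_\mu\epsilon_\mu F(x_\mu)\Big].
$$
The expected supremum above is then at most
$$
2\,\mathbb E\sup_F\Big\{\frac1M\sum_\mu\epsilon_\mu F(x_\mu)-\frac{\|F\|_G^2}{8t}\Big\}
=4t\,\mathbb E\Big\|\frac1M\sum_\mu\epsilon_\mu G(\cdot,x_\mu)\Big\|_G^2=\frac{4tg}M .
$$
Since $\operatorname{err}_{\mathcal D}=\mathbb E_{\mathcal S'}\operatorname{err}_{\mathcal S'}$, the theorem follows. ∎

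### 2. Proof of Theorem 4(a)

Note that $\log(\pi/2)=0.4515\ldots$ and $R\ge1$. By (2), for large $L$,
$$
\omega\le e^{-L/5},\qquad1\le\Lambda=M^4/g\le e^{L/2}.
$$
Theorems 1 and 2 therefore apply. The annealed state is within $Ce^{-L/2}$ of the ground state, so it suffices to study the ground state. Put $\epsilon=R\sqrt{(\log M)/M}$. We may assume $\epsilon\le1$.

Insert $F=mF_0$ in (1), with $m=\sqrt{8\log M}$. Since $\widetilde\ell$ is decreasing and $\widetilde\ell(m)\le M^{-4}$,
$$
\mathcal E\le\frac{2R^2\log M+1}g\le\frac{4M\epsilon^2}g .
$$

*Training error.* The last bound gives $\sum_\mu\widetilde\ell(y_\mu F^\star(x_\mu))\le\mathcal E/\lambda\le4\epsilon^2/M^2$. For every $h>0$ we have $Q\le h+\widetilde\ell/h$, so $Q\le2\widetilde\ell^{\,1/2}$. By Cauchy–Schwarz, $\sum_\mu Q(y_\mu F^\star(x_\mu))\le4\epsilon$. Summing (C3) over the examples gives
$$
\mathbb P(\text{some error})\le4\epsilon+CM^3\omega^{1/4}\le4\epsilon+Ce^{-L/50}.
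$$

*Test error.* Since $M^4\omega\le1$, Theorem 1(a) gives $\langle K\rangle\le e_0\le CM\epsilon^2/g$. Apply Theorem 3 with $t=M\epsilon/g$, which lies between $1$ and $e^{L/2}\le n^{1/400}$. The expected test error exceeds the expected training error by at most $C\epsilon+C\sqrt\omega$. ∎

## Appendix F: Failure of thermal annealing

Put $\rho=e^{-0.45L}$. Take inputs that are distinct up to sign. Let $f^\circ$ be the centered Gaussian vector with covariance $\Sigma^\circ_{ij}=c_L(x_i,x_j;1)$. By (A2), for large $L$ this matrix has unit diagonal and off-diagonal entries at most $\rho$ in absolute value.

Since $1/d\ge\eta$, Lemma 1 applies with $r=1$. Lemma 2 then compares the outputs of a uniformly random network on these inputs with $f^\circ$, and there are no bad pairs.

### 1. Generalization requires large relative entropy

**Lemma 4.** Under the hypotheses of Theorem 4(b), let $\pi$ be a law on the weights whose relative entropy from the uniform law is at most $D$, where $D\ge1$. Its expected test accuracy is at most $\frac12+C(D\rho)^{1/4}$.

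*Proof.* Assume $D\rho\le1$. Draw $J=\lceil1/\rho\rceil$ test examples. They fail to be distinct up to sign with probability at most $J^2e^{-2L}\le C\rho$. Fix a draw in which they are distinct.

Put $h=(D\rho)^{1/4}$. Let $W$ be the ramp that equals 0 below $-h$ and 1 above 0. The empirical accuracy is at most $A(f)=J^{-1}\sum_jW(y_jf_j)$.

We have $\mathbb EA(f^\circ)\le\frac12+h$ and $\|\Sigma^\circ\|\le3$. As a function of a standard Gaussian vector, $A(f^\circ)$ has squared Lipschitz constant at most $3\rho/h^2$. Take $\theta=h\sqrt{D/\rho}$. Gaussian concentration and Lemma 2, with $B=\theta/h\in[1,1/\rho]$, give
$$
\log\mathbb E_{\rm unif}\,e^{\theta A}\le\theta\big(\tfrac12+h\big)+\frac{3\theta^2\rho}{2h^2}+1 .
$$
By the variational formula for entropy,
$$
\mathbb E_\pi A\le\frac12+h+\frac{3\theta\rho}{2h^2}+\frac{D+1}\theta\le\frac12+Ch .
$$
Average over the test examples. ∎

It now suffices to show that the laws in Theorem 4(b) have $D\le e^{0.41L}$, or are very close to laws that do. Indeed, $(e^{0.41L}\rho)^{1/4}=e^{-L/100}$.

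### 2. The Gibbs measure

Let $P_{\rm sol}$ be the fraction of networks with no training errors. Every Gibbs measure in question has density at most $1/P_{\rm sol}$. Both $f_\sigma$ and $F_0$ are odd, so we may discard inputs that repeat up to sign. Let $m\le M$ inputs remain.

By Gershgorin's theorem, the spectrum of $\Sigma^\circ$ lies in $[\frac12,\frac32]$. Bounding the Gaussian density from below gives
$$
\mathbb P\big(y_\mu f^\circ_\mu\in[1,2]\text{ for all }\mu\big)\ge(3\pi)^{-m/2}e^{-4m}\ge e^{-6m}.
$$
Apply Lemma 2 with $U_\mu(z)=8m(1-y_\mu z)_+$, for which $B=8m^2\le n^{1/100}$. A network with a training error has $\Psi\le e^{-8m}$. Hence
$$
P_{\rm sol}\ge\tfrac12e^{-6m}-e^{-8m}\ge e^{-8m}.
$$
The relative entropy is therefore at most $8M\le e^{0.41L}$. This proves item 1.

### 3. Simulated annealing

Let $D(\pi)$ denote relative entropy from the uniform law, and consider the free energy $\mathbb E_\pi E+D(\pi)/\beta$. By data processing, a step that preserves the Gibbs measure at $\beta>0$ cannot increase it. Raising $\beta$ cannot increase it either. Initial steps at $\beta=0$ leave the law uniform.

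The initial free energy is at most $M$. Hence $D(\pi)\le\beta M$ at all times, which proves item 2.

For item 3, cap the schedule at $\beta_*=e^{L/100}$. Item 2 applies to the capped chain. The error count is an integer, so the cap changes each acceptance probability by at most $e^{-\beta_*}$. Over $e^{\beta_*/2}$ steps, the two chains can be coupled to agree except with probability $e^{-\beta_*/2}$. This completes the proof of Theorem 4. ∎
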